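# The Cost of Ranking with ExpressivE: A Tight Bound for Reproducing Bounded-Precision Bilinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

ExpressivE (Pavlović & Sallinger, 2023) is a knowledge graph embedding whose theory concerns *regions*, while its predictions are *rankings* computed from a score. We study how far the theory extends to this score, in the form in which it was published. Our main result is a lower bound. There are bilinear models of *constant* rank, with $n$ entities, $\lceil\log n\rceil$ relations and $O(\log n)$-bit parameters, whose head and tail rankings ExpressivE can reproduce only in dimension $\Omega(\log n)$. This holds even if ExpressivE uses arbitrary real parameters and breaks ties freely. The bound is tight: dimension $3k(b+1)$ suffices for every bilinear model of rank $k$ whose head factors are $b$-bit integers. The worst case over these models is $\Theta(kb)$ once $k$ exceeds an absolute constant. In contrast, dimension $6k+6$ suffices, at any precision, to reproduce the *classification* of triples by thresholding the score.

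## 1 Introduction

A knowledge graph embedding model (KGE) assigns a score to each triple $r(h,t)$ over a set of $n$ entities and $m$ relations. It answers the queries $r(h,?)$ and $r(?,t)$ by sorting the candidate entities by score.

**Regions and Scores.** ExpressivE represents a relation by a hyper-parallelogram. Pavlović & Sallinger (2023) prove that these regions can represent any graph in dimension $O(nm)$. Their experiments use a score derived from the regions. With one real vector per entity, this score competes with bilinear models such as ComplEx and TuckER.

**Challenge.** Full expressiveness does not tell us whether ExpressivE stays small whenever a competitor is small. Among bilinear models, such guarantees are known: several of them reproduce each other's rankings at a size independent of $n$ (Wang et al., 2018). We ask whether ExpressivE has the same guarantee. The difficulty is that its score is not of low rank. It has a kink in every band of positive width, and it switches formula at the boundary of the region.

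**Table 1:** Dimension in which ExpressivE's score imitates a bilinear model of rank $k$.

| What is reproduced | Assumption | Dimension |
|---|---|---|
| Classification | no score is zero | at most $6k+6$ |
| Rankings | $b$-bit head factors | at most $3k(b+1)$ |
| Rankings | $b$-bit head factors, $k\ge 2616$ | $\Omega(kb)$ in the worst case |
| Rankings, by Functional ExpressivE | one-dimensional ComplEx | impossible in general |

**Contribution.** We answer the question negatively and determine the cost for models of bounded precision.

- We prove a **lower bound of $\Omega(\log n)$** for reproducing the head and tail rankings of explicit constant-rank models with $\lceil\log n\rceil$ relations. Hence no function of a ComplEx or SimplE model's dimension bounds the dimension that ExpressivE needs.
- We give a **matching construction** for bounded-precision head factors. It also extends full expressiveness from graphs to arbitrary rankings, still in dimension $O(nm)$.
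- We show that the obstruction is **specific to ranking**, since classification costs only $O(k)$ dimensions.

**Organization.** Section 2 defines the problem and Section 3 reviews earlier work. Section 4 isolates the property of the score behind the lower bound. Section 5 states the results, Section 6 discusses their scope, and Section 7 concludes. All proofs are in the appendix.

## 2 Rankings in Knowledge Graph Completion

We write $\mathbf E$ and $\mathbf R$ for the finite sets of entities and relations. Logarithms are binary.

**Bilinear Models.** A *bilinear model of rank $k$* is a scoring function
$$K_r(h,t)=\sum_{l=1}^k a_l(r)\,u_l(h)\,v_l(t)$$
with real factors. We call it *$b$-bit* if every head factor $u_l(h)$ lies in $\{0,\dots,2^b-1\}$. The other factors are unrestricted. Signed fixed-point head factors take this form after rescaling and at most doubling $k$.

In dimension $k$, DistMult, SimplE, ComplEx and RESCAL have rank at most $k$, $2k$, $4k$ and $k^2$, respectively. Conversely, every model of rank $k$ is a SimplE model of dimension $k$. It is also a ComplEx model of dimension $2k$, because with $q=u-v$ and $\chi=u+v+\mathrm iq$,
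$$4u(h)v(t)=\operatorname{Re}\big((1-\mathrm i)\chi(h)\overline{\chi(t)}\big)-2q(h)q(t).$$

**Definition 2.1.** A score $s$ *reproduces the rankings* of $K$ if, for all $r,h,h',t,t'$,
$$K_r(h,t)>K_r(h,t')\ \Rightarrow\ s(h,r,t)>s(h,r,t'),$$
$$K_r(h,t)>K_r(h',t)\ \Rightarrow\ s(h,r,t)>s(h',r,t).$$

These are the tail and head queries of the standard evaluation protocol. The definition leaves ties and comparisons between different queries free, which strengthens a lower bound. Our upper bound preserves the entire order on the pairs of each relation, including ties.

## 3 Related Work

**Bilinear Models.** The closest earlier work is that of Wang et al. (2018), who compare model classes by the rankings they can produce. They show that RESCAL of size $2k+1$ reproduces Euclidean TransE of size $k$. Using Hayashi & Shimbo (2017), they obtain the same bound for ComplEx. Their negative subsumption results concern TransE and DistMult, which miss some rankings at every size. Badreddine et al. (2025) prove rank bottlenecks for models with a linear output layer. ExpressivE is in neither situation: its output layer is not linear, and we show that it can produce every ranking.

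**Spatial Models.** ExpressivE adapts its distance function from BoxE (Abboud et al., 2020). The limits of spatial models have been studied by Gutiérrez-Basulto & Schockaert (2018), Charpenay & Schockaert (2024), and Bourgaux et al. (2024). Their results concern the triples and rules that *regions* capture.

**Proof Techniques.** We borrow several ideas from combinatorics and game theory:

- four-term differences as a test for potential games (Monderer & Shapley, 1996);
- large homogeneous pairs for semialgebraic relations (Alon et al., 2005);
- the reduction of semilinear graphs to partial orders (Tomon, 2023);
- the auxiliary order that requires many elements between two points (Fox, 2006);
- box counting in dense sets (Erdős, 1964).

**Our Work.** We know of no earlier dimension lower bound for ExpressivE's score. The new ingredients are the hard model and a diagonal-dominance argument that turns ranking constraints along a chain into a bound on matrix rank.

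## 4 ExpressivE's Score and Mixed Differences

**Representation.** An ExpressivE model of dimension $d\ge1$ maps each entity $e$ to $x(e)\in\mathbb R^d$. For each coordinate $j$, a relation has a *head band* and a *tail band*, with affine forms
$$x_j(h)-c-\rho\,x_j(t)\qquad\text{and}\qquad x_j(t)-c'-\rho'\,x_j(h).$$
Here $c,c'$ are centers and $\rho,\rho'$ are slopes. We list the forms as $\ell_1,\dots,\ell_{2d}$ and their widths as $\delta_i\ge0$. The pair $(h,t)$ is *inside* if $|\ell_i(h,t)|\le\delta_i$ for all $i$, and *outside* otherwise.

**Scoring Function.** Let $w_i=2\delta_i+1$ and $\kappa_i=\delta_i(w_i-1/w_i)$. The score is $s(h,r,t)=-\sqrt{F_r(h,t)}$, where the *energy* is
$$F_r(h,t)=\begin{cases}\sum_i \ell_i^2/w_i^2&\text{if $(h,t)$ is inside,}\\ \sum_i (w_i|\ell_i|-\kappa_i)^2&\text{if $(h,t)$ is outside.}\end{cases}\tag{1}$$
This is the score given by Equation 3 and Appendix J of Pavlović & Sallinger (2023). As there, the case distinction is made once for the whole triple. All our results concern this function.

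**Mixed Differences.** Fix a relation and put $f=-F_r$, which orders pairs as the score does. For $p=(h,h')$ and $q=(t,t')$, define
$$\Delta(p,q)=f(h,t)-f(h,t')-f(h',t)+f(h',t'),\qquad x(p)=x(h)-x(h').$$
We write $p\times q$ for the four pairs in this sum.

**Proposition 4.1 (Local Symmetry).** *Each relation has diagonal $d\times d$ matrices $\Lambda_{\rm in}$ and $\Lambda_{\rm out}$ with the following properties.*

1. *If all pairs of $p\times q$ are inside, then $\Delta(p,q)=x(p)^\top\Lambda_{\rm in}\,x(q)$.*
2. *If all are outside and no $\ell_i$ takes both a positive and a negative value on them, then $\Delta(p,q)=x(p)^\top\Lambda_{\rm out}\,x(q)$.*

Both expressions are symmetric in $p$ and $q$, because an entity uses the same vector as head and as tail.

## 5 Ranking Capabilities

### 5.1 Lower Bound

**Theorem 5.1 (Cost of Ranking).** *There is a constant $c>0$ with the following property. For every integer $N\ge2$, there is a bilinear model of rank $2616$, with $n=N^{111}$ entities, $\lceil\log n\rceil$ relations and integer parameters of $O(\log n)$ bits, such that every ExpressivE model reproducing its rankings has dimension $d\ge c\log n$.*

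The proof (Appendices B–D) has three parts.

**The region must impose an order.** The hard model satisfies $K_r(h,t)=-K_r(t,h)$. Any two large sets of entities contain pairs $p,q$ for which its rankings force $\Delta(p,q)>0>\Delta(q,p)$. We can avoid all kinks while keeping a $2^{-O(d)}$ fraction of the entities. By Proposition 4.1, the region must then contain one direction and exclude the other. This produces a long chain of large sets.

**One embedding cannot suit all relations.** Each relation sees the entities through a different projection, but all chains are built from the same $d$ coordinates. For some relation, many sets of the chain therefore contain the same four projected points.

**Repetition forces rank.** The scores of these copies peak in absolute value between neighbors in the chain. This yields a strictly diagonally dominant matrix of order $d+1$ that factors through $\Lambda_{\rm in}$, which is impossible.

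### 5.2 Matching Upper Bound

The kink at the center of a band can read one bit of the head and multiply it by a real feature of the tail.

**Theorem 5.2 (Exact Simulation).** *For every $b$-bit bilinear model $K$ of rank $k$, there are an ExpressivE model of dimension $3k(b+1)$, a number $\varepsilon>0$ and constants $C_r$ such that*
$$F_r(h,t)=C_r-\varepsilon K_r(h,t)\qquad\text{for all }r,h,t.$$
*All entity coordinates, slopes and centers lie in $(-1,1)$.*

The two models thus have the same MRR and Hits@k on every test set. The last condition matches the tanh parameterization used to train ExpressivE.

**Corollary 5.3 (Tightness).** *For $k\ge2616$ and $b\ge1$, the least dimension in which ExpressivE can reproduce the rankings of every $b$-bit model of rank $k$, over all finite sets of entities and relations, is $\Theta(kb)$.*

**Corollary 5.4 (Universality).** *ExpressivE can reproduce the rankings of any real scoring function in dimension $6nm$.*

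### 5.3 The Role of the Region

The switch between the two cases of (1) is powerful enough to remove the dependence on precision when only truth values matter.

**Theorem 5.5 (Classification).** *Let $K$ be a real bilinear model of rank $k$ with no zero score. There are an ExpressivE model of dimension $6k+6$ and a threshold $\theta$ such that $F_r(h,t)<\theta$ if and only if $K_r(h,t)>0$.*

Functional ExpressivE, the variant in which all widths are zero, has neither kinks nor a switch.

**Proposition 5.6.** *There is a one-dimensional ComplEx model with three entities and one relation whose rankings Functional ExpressivE cannot reproduce in any dimension.*

## 6 Space Complexity and Limitations

**Space Complexity.** ExpressivE has $(n+6m)d$ parameters. On the models of Theorem 5.1, it needs $\Theta(n\log n)$ real parameters, while ComplEx and SimplE need $O(n)$ integers of $O(\log n)$ bits. Higher precision does not help ExpressivE here, since the lower bound allows arbitrary reals.

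**Limitations.** The lower bound is asymptotic, and its constants make it uninformative at benchmark sizes. It concerns all strict comparisons in both query directions, rather than the MRR on one test set, and it uses a growing number of relations. For head factors of unbounded precision, we have no matching upper bound. We make no claim about a score that chooses between the cases of (1) separately for each band.

## 7 Conclusion

ExpressivE's score can produce every ranking, and it imitates bilinear classification with constant-factor overhead. Reproducing bilinear rankings is more expensive: above a constant rank, the worst-case dimension is proportional to the number of bits in a head embedding. It remains open whether one relation suffices for the lower bound, and how small the rank of a hard model can be.

## A Overview of the Appendix

Appendix B constructs the hard model. Appendix C proves three properties of ExpressivE, including Proposition 4.1. Appendix D proves the lower bound, Appendix E the upper bound and the corollaries, and Appendix F the results of Section 5.3.

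We use three classical facts.

- **Mirsky.** A finite poset whose chains have at most $L$ elements is a union of $L$ antichains.
- **Erdős–Szekeres.** Any sequence of $L^2$ distinct reals has a monotone subsequence of length $L$.
- **Diagonal dominance.** A square matrix is invertible if each diagonal entry exceeds the sum of the absolute values of the other entries in its row.

## B The Hard Model

**Construction.** An entity is a triple $e=(\varphi_1,\varphi_2,\varphi_3)$ of polynomials of degree at most $36$ with coefficients in $\{0,\dots,N-1\}$. Thus $n=N^{111}$. The relations are $r=1,\dots,\lceil\log n\rceil$. Fix any bijection $z:\mathbf E\to\{1,\dots,n\}$ and define
$$y_r(e)=(\varphi_1(r),\varphi_2(r),\varphi_3(r)),\qquad J(\alpha,\beta)=\prod_{i=1}^3(\alpha_i-\beta_i),$$
$$K_r(h,t)=J\big(y_r(h),y_r(t)\big)\cdot\big(n^{114}-(z(h)-z(t))^2\big).\tag{2}$$

**Rank.** For fixed $r$, the first factor of (2) is a sum of $8$ products of a head term and a tail term. The second is a sum of $3$ such products. Moreover, $K_r(h,t)$ is a polynomial in $r$ of degree at most $108$. Lagrange interpolation at $0,\dots,108$ therefore gives a representation of rank $109\cdot24=2616$.

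The Lagrange polynomials for consecutive integer nodes are integer-valued, so all factors are integers of absolute value $n^{O(1)}$. Moving signs to the tail factors makes the head factors nonnegative.

**Properties.** We use the following facts.

- **(P1)** $K_r(h,t)=-K_r(t,h)$.
- **(P2)** A strictly larger value of the first factor of (2) gives a strictly larger value of $K_r$. Indeed, that factor is an integer of absolute value below $n^{111}$, and $2n^{111}n^2<n^{114}$.
- **(P3)** The values $y_r(e)$ for any $37$ relations determine $e$.
- **(P4)** Every $A\subseteq\mathbf E$ satisfies $|y_r(A)|\ge N^3|A|/n$. Indeed, $y_r(e)$ and the nonconstant coefficients determine $e$.

A *box* is a set $I_1\times I_2\times I_3$ with $|I_1|=|I_2|=3$ and $|I_3|=2$.

**Lemma B.1.** *Let $Y=\{0,\dots,H-1\}^3$, $0<\gamma\le1$ and $H>22\gamma^{-18}$. Let $A,B\subseteq Y$ have at least $\gamma H^3$ points each.*

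1. *There are $\alpha,\alpha'\in A$ and $\beta,\beta'\in B$ with $J(\alpha,\beta)>J(\alpha,\beta')$ and $J(\alpha',\beta)<J(\alpha',\beta')$.*
2. *$A$ contains at least a $\gamma^{18}/2$ fraction of all boxes in $Y$.*
3. *Every box contains points $\alpha,\alpha',\beta,\beta'$ with*
$$J(\alpha,\beta)>0,\quad J(\alpha',\beta')>0,\quad J(\alpha,\beta')<0,\quad J(\alpha',\beta)<0.\tag{3}$$

**Proof.** (1) Some line parallel to the first axis contains at least $\gamma H$ points of $A$. Choose $\alpha,\alpha'\in A$ on it with $|\alpha_1-\alpha_1'|\ge\gamma H/2$, and suppose that no suitable $\beta,\beta'$ exist.

Discard all $\beta\in B$ with $\beta_3=\alpha_3$ or $|\beta_2-\alpha_2|<\gamma H/4$. This removes at most $\gamma H^3/2+2H^2$ points. Fix a value of $\beta_3$, and map each remaining point with that value to
$$\big((\alpha_1-\beta_1)(\alpha_2-\beta_2),\ (\alpha_1'-\beta_1)(\alpha_2-\beta_2)\big)\in[-H^2,H^2]^2.$$
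This is $(J(\alpha,\beta),J(\alpha',\beta))$ divided by a fixed nonzero number. By assumption, the images are pairwise comparable in the coordinatewise order.

The images of two distinct points have $\ell_1$-distance at least $\gamma H/2$. If the points differ in $\beta_2$, this follows because the two image coordinates differ by $(\alpha_1-\alpha_1')(\alpha_2-\beta_2)$. Otherwise the points differ in $\beta_1$, and the distance is at least $2|\alpha_2-\beta_2|$.

For comparable images, the $\ell_1$-distance is the difference of their coordinate sums. These sums lie in an interval of length $4H^2$, so there are at most $8H/\gamma+1$ points for each $\beta_3$. Hence $|B|\le\gamma H^3/2+11H^2/\gamma<\gamma H^3$, a contradiction.

(2) Draw three values for the first axis, three for the second and two for the third, uniformly and independently. Applying Jensen's inequality once per axis shows that all $18$ resulting points lie in $A$ with probability at least $\gamma^{18}$. Two values on the same axis coincide with probability at most $7/H\le\gamma^{18}/2$. Conditioned on no coincidence, the result is a uniform box.

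(3) Let the sides be $\{s_1<s_2<s_3\}$, $\{t_1<t_2<t_3\}$ and $\{o_1<o_2\}$. Take $\alpha=(s_3,t_2,o_2)$, $\alpha'=(s_1,t_2,o_2)$, $\beta=(s_2,t_1,o_1)$ and $\beta'=(s_2,t_3,o_1)$. $\square$

## C Details on the Structure of ExpressivE

Throughout this section, we fix one relation of an arbitrary ExpressivE model.

**Proof of Proposition 4.1.** Under either hypothesis, band $i$ contributes $\omega_i\ell_i^2$ plus an affine function of $\ell_i$ to the energy. Here $\omega_i=w_i^{-2}$ inside and $\omega_i=w_i^2$ outside, regardless of the sign of $\ell_i$. Mixed differences cancel every term that depends on only one entity. The only other term of $\ell_i^2$ is $-2\rho_i x_j(h)x_j(t)$, where $\rho_i$ and $j$ are the band's slope and coordinate. So the $j$-th diagonal entry is the sum of $2\omega_i\rho_i$ over the two bands of coordinate $j$. $\square$

Call two sets $A,B$ *homogeneous* if each of the $6d$ inequalities $\ell_i\ge0$, $\ell_i\le\delta_i$ and $\ell_i\ge-\delta_i$ has a constant truth value on $A\times B$ and a constant truth value on $B\times A$. Put $\eta=2^{-12d-2}$.

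**Lemma C.1.** *Every $U\subseteq\mathbf E$ with $|U|\ge2$ contains disjoint homogeneous sets of size at least $\eta|U|$ each.*

**Proof.** Split $U$ into sets $A,B$ of size at least $|U|/4$. There are $12d$ conditions on $(e,e')\in A\times B$, each of the form $\psi(e)\le\psi'(e')$. Treat them in turn.

Let $\mu$ be a median of $\psi$ on $A$. If $\psi'\ge\mu$ on at least half of $B$, keep $\{\psi\le\mu\}$ and $\{\psi'\ge\mu\}$. Otherwise keep $\{\psi\ge\mu\}$ and $\{\psi'<\mu\}$. The condition becomes constant, and each set keeps at least half its elements. $\square$

Write $h\prec t$ if $(h,t)$ is inside and $(t,h)$ is outside. For sets, $A\prec B$ means that this holds for all $h\in A$ and $t\in B$.

**Lemma C.2.** *The entities can be partitioned into at most $5^{4d}$ classes such that, on each class:*

1. *$\prec$ is a strict partial order.*
2. *There are functions $g_1,\dots,g_{4d}$, each a monotone function of one embedding coordinate, such that $h\prec t$ implies $g_i(h)\le g_i(t)$ for all $i$, strictly for at least one $i$.*

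**Proof.** Consider an inequality $\lambda X+\mu X'\le\tau$ in two real variables. We color $\mathbb R$ with at most five colors so that, within each color, the inequality is equivalent to $g(X)\le g(X')$ or to $g(X)<g(X')$ for some monotone $g$. A constant $g$ covers the cases in which it is always true or always false.

If $\lambda\mu\ge0$, color $X$ by whether $(\lambda+\mu)X\le\tau$. The number $\lambda X+\mu X'$ lies between $(\lambda+\mu)X$ and $(\lambda+\mu)X'$, so the truth value is constant within each color.

Now let $\lambda\mu<0$. If $\lambda+\mu=0$, the inequality already has the form
$$\psi(X)-\psi(X')\le\tau'\quad\text{with $\psi$ monotone.}\tag{4}$$
Otherwise put $X_0=\tau/(\lambda+\mu)$, so that it reads $\lambda(X-X_0)+\mu(X'-X_0)\le0$. Give $X_0$ its own color and treat the two sides of $X_0$ separately. On each side, the inequality has the form (4) with $\psi(X)=\pm\log|X-X_0|$.

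It remains to handle (4) with two colors. If $\tau'=0$, take $g=\psi$. Otherwise rescale so that $\tau'=\pm1$, take $g=\lfloor\psi\rfloor$, and color by the parity of $g$. Within a color, equal values of $g$ give $|\psi(X)-\psi(X')|<1$, and different values give $|\psi(X)-\psi(X')|>1$. So (4) says $g(X)\le g(X')$ if $\tau'=1$, and $g(X)<g(X')$ if $\tau'=-1$.

Apply this to the $4d$ inequalities defining the region, and take the common refinement. On each class, being inside is a conjunction of comparisons $g_i(h)\le g_i(t)$ or $g_i(h)<g_i(t)$. It is therefore transitive, and its asymmetric part $\prec$ is a strict partial order. If $g_i(h)=g_i(t)$ for all $i$, then $(h,t)$ and $(t,h)$ have the same status, so $h\not\prec t$. $\square$

## D Proof of the Lower Bound

Suppose that an ExpressivE model of dimension $d$ reproduces the rankings of (2). Set
$$Q=2^{C_1d},\qquad m_0=144d,\qquad H=Nm_0^{37},$$
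where $C_1$ is a large integer constant, fixed in Step 5. Assume for a contradiction that $N\ge2^{C_2d}$, where $C_2$ is sufficiently large in terms of $C_1$. The constants hidden in $O(d)$ below depend on neither $C_1$ nor $C_2$.

For large $C_2$, we have $Q\le n$ and $m_0\le\lceil\log n\rceil$. We use only the relations $r\le m_0$, for which $y_r(\mathbf E)\subseteq Y=\{0,\dots,H-1\}^3$. Every density to which we apply Lemma B.1 is at least $2^{-O(d)}/Q$. Its hypothesis therefore holds for large $C_2$.

**Step 1: Choosing a relation.** For each coordinate $j$, sort the entities by $x_j$, breaking ties arbitrarily. Cut this list into $Q$ consecutive *$j$-slabs* of size at most $2n/Q$. Define $Q$ *$z$-slabs* in the same way. A *$j$-cell* is the intersection of a $j$-slab and a $z$-slab. There are at most $dQ^2$ cells in total. Let
$$P=\frac{N^3}{m_0(4dQ^2)^{1/37}}.$$
Call $e$ *$r$-heavy in a cell* containing it if at least a $1/P$ fraction of that cell has the same $y_r$-value as $e$.

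For each cell and relation, heavy entities take at most $P$ values. By (P3), at most $(m_0P)^{37}$ entities of a cell are heavy in it for $37$ or more relations. Over all cells, this accounts for at most $dQ^2(m_0P)^{37}=n/4$ entities.

Each other entity lies in $d$ cells, so it is heavy somewhere for at most $36d=m_0/4$ relations. By averaging, there is a relation $r$ for which at least $n/2$ entities are $r$-heavy in none of their cells. Fix this $r$. Among these entities, choose a set $W$ inside one class of Lemma C.2 with
$$|W|\ge n/(2\cdot5^{4d}).$$

**Step 2: Large homogeneous sets are ordered.** Put
$$L=16dQ,\qquad S=\eta^2|W|/L\ \ge\ 2^{-O(d)}n/Q.$$
We claim that homogeneous sets $A,B$ of size at least $S$ satisfy $A\prec B$ or $B\prec A$.

By (P4), their images under $y_r$ have density at least $2^{-O(d)}/Q$ in $Y$. Lemma B.1(1) and (P2) give $p=(h,h')$ in $A$ and $q=(t,t')$ in $B$ with
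$$K_r(h,t)>K_r(h,t'),\qquad K_r(h',t')>K_r(h',t).$$
The tail queries at $h$ and $h'$ force $\Delta(p,q)>0$. By (P1), the head queries at $h$ and $h'$ force $\Delta(q,p)<0$.

By homogeneity, each of $A\times B$ and $B\times A$ is entirely inside or entirely outside. If they had the same status, Proposition 4.1 would give $\Delta(p,q)=\Delta(q,p)$. This proves the claim.

**Step 3: A chain of large sets.** For $e,e'\in W$, write $e\ll e'$ if at least $S$ elements of $W$ lie strictly between them under $\prec$. This is a strict partial order.

Suppose that its chains have at most $L$ elements. By Mirsky's theorem, it has an antichain $U$ with $|U|\ge|W|/L$. Lemma C.1 and Step 2 give sets $A\prec B$ in $U$ of size at least $\eta|U|$. Applying them again within $B$ gives $B'\prec B''$ of size at least $\eta^2|U|\ge S$. Then $e\ll e'$ for any $e\in A$ and $e'\in B''$, a contradiction.

So there is a chain $e_0\ll\dots\ll e_L$. The *blocks*
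$$B_\nu=\{e\in W: e_{\nu-1}\prec e\prec e_\nu\}$$
have size at least $S$ and satisfy $B_1\prec\dots\prec B_L$.

For each $\nu$, Lemma C.2 gives an $i$ with $g_i(e_{\nu-1})<g_i(e_\nu)$. Some $i$ serves at least $4Q$ indices. Keeping every second one of these indices leaves $2Q$ blocks that are strictly separated by $g_i$. They are then strictly separated by the coordinate $x_j$ on which $g_i$ depends.

Each of the $Q-1$ cuts between $j$-slabs splits at most one of these blocks. We keep $Q$ blocks that each lie within a single $j$-slab.

**Step 4: Separating the blocks in $z$.** A *piece* is a nonempty intersection of a kept block with a $z$-slab. It lies in one $j$-cell. Call it *thick* if it contains at least a fraction
$$\vartheta=SQ/(4n)\ \ge\ 2^{-O(d)}$$
of that cell. The pieces of a block that are not thick contain at most $\vartheta\cdot2n/Q=S/2$ entities in total. So the thick pieces together contain at least $QS/2$ entities.

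Select thick pieces greedily, each time removing all pieces in the same block or the same $z$-slab. One selection removes at most $4n/Q$ entities. We thus obtain at least $Q^2S/(8n)=\vartheta Q/2$ thick pieces, in distinct blocks and distinct $z$-slabs.

No entity of $W$ is $r$-heavy, so $y_r$ takes at least $\vartheta P$ values on each selected piece. Its image therefore has density at least
$$\gamma=\vartheta P/H^3\ \ge\ 2^{-O(d)}Q^{-2/37}.$$

**Step 5: A repeated configuration.** By Lemma B.1(2) and averaging, one box lies in the images of at least
$$\vartheta Q\gamma^{18}/4\ \ge\ 2^{-O(d)}Q^{1/37}$$
selected pieces. Fix $C_1$ so that this is at least $(2d+3)^2$ for all $d\ge1$. By the Erdős–Szekeres theorem, these pieces include
$$T_1\prec T_2\prec\dots\prec T_{2d+3}$$
whose $z$-slabs occur in strictly monotone order.

Take points $\alpha,\alpha',\beta,\beta'$ of the box that satisfy (3). From now on, $i$ and $j$ index the following pairs:

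- for $1\le i\le d+1$, a pair $p_i=(h_i,h_i')$ in $T_{2i}$ with $y_r$-values $(\alpha,\alpha')$;
- for $1\le j\le d+2$, a pair $q_j=(t_j,t_j')$ in $T_{2j-1}$ with $y_r$-values $(\beta,\beta')$.

**Step 6: The rank contradiction.** The matrix $M_{ij}=x(p_i)^\top\Lambda_{\rm in}\,x(q_j)$ has rank at most $d$. Fix a row $i$.

For $j>i$, all of $p_i\times q_j$ is inside, so
$$M_{ij}=[f(h_i,t_j)-f(h_i,t_j')]+[f(h_i',t_j')-f(h_i',t_j)].$$
In each bracket, $K_r$ is positive on the first pair and negative on the second, by (3). As $j$ increases, the $z$-distances increase, so these four values of $K_r$ move strictly toward zero. The tail queries at $h_i$ and $h_i'$ therefore give
$$M_{i,i+1}>M_{i,i+2}>\dots>M_{i,d+2}>0.\tag{5}$$

For $j\le i$, all of $q_j\times p_i$ is inside. Since $\Lambda_{\rm in}$ is symmetric,
$$M_{ij}=[f(t_j,h_i)-f(t_j',h_i)]+[f(t_j',h_i')-f(t_j,h_i')].$$
By (P1), $K_r$ is now negative on the first pair of each bracket and positive on the second. As $j$ increases, the $z$-distances decrease, so these values move strictly away from zero. The head queries at $h_i$ and $h_i'$ give
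$$0>M_{i1}>M_{i2}>\dots>M_{ii}.\tag{6}$$

Define $M'_{ij}=M_{i,j+1}-M_{ij}$ for $1\le i,j\le d+1$. By (5) and (6), its off-diagonal entries are negative, and its $i$-th row sums to $M_{i,d+2}-M_{i1}>0$. Hence $M'$ is strictly diagonally dominant and has rank $d+1$. But its columns are differences of columns of $M$, which has rank at most $d$.

This contradiction shows $d>(\log N)/C_2=(\log n)/(111C_2)$ and proves Theorem 5.1. $\square$

## E Proof of the Upper Bound

**Proof of Theorem 5.2.** Expand each head factor in binary, and write each bit as $(1+\sigma)/2$ with $\sigma=\pm1$. This expresses $K$ as a sum of $k(b+1)$ terms
$$a(r)\,\sigma(h)\,v(t),\qquad \sigma:\mathbf E\to\{-1,1\}.$$
After rescaling $a$, we may assume $|v|\le1$. Choose $\varepsilon>0$ so that $\rho=\frac23\varepsilon a(r)$ satisfies $|\rho|\le1/20$ for all terms and relations. Each term receives three coordinates:
$$x^+=\frac\sigma2+\frac v4,\qquad x^-=\frac\sigma2-\frac v4,\qquad x^0=\sqrt{\frac{1-v^2}{8}}.$$

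For $x=x^\pm$, put $\lambda=\mp\rho$ and set both centers to zero. The head band has slope $\lambda$ and width $1/2$, so $w=2$ and $\kappa=3/4$. The tail band has slope $-4\lambda$ and width $0$.

Since $1/4\le|x|\le3/4$, the tail form never vanishes, so every pair is outside. The head form has sign $\sigma(h)$. The two bands therefore contribute
$$\begin{aligned}&\big(2|x(h)-\lambda x(t)|-\tfrac34\big)^2+\big(x(t)+4\lambda x(h)\big)^2\\ &\quad=\big(2|x(h)|-\tfrac34\big)^2+16\lambda^2x(h)^2+(1+4\lambda^2)x(t)^2+3\lambda\sigma(h)x(t).\end{aligned}$$
Sum over $x^+$ and $x^-$, using $|x^\pm|=\frac12\pm\frac{\sigma v}4$. Up to a constant depending on $r$, the result is
$$(4+16\rho^2)\frac{v(h)^2}8+(1+4\rho^2)\frac{v(t)^2}8-\frac32\rho\,\sigma(h)v(t).\tag{7}$$

For $x^0$, use slopes $0$. Choose the widths so that $w^2=4+16\rho^2$ for the head band and $w^2=1+4\rho^2$ for the tail band. Give each band the center $-\kappa/w$, which lies in $(-1,0]$ because $\kappa/w\le\delta<1$.

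Since $x^0\ge0$, each of these bands contributes $w^2(x^0)^2=w^2(1-v^2)/8$. This makes the first two terms of (7) constant. The remaining term is $-\varepsilon a(r)\sigma(h)v(t)$, and summing over all terms proves the theorem. $\square$

**Proof of Corollary 5.3.** The upper bound is Theorem 5.2. For $N=2^\tau$, the head factors of the hard model are nonnegative integers of at most $C_3\tau$ bits, for an absolute constant $C_3$. Put $g=\lfloor k/2616\rfloor$ and $\tau=\lfloor gb/C_3\rfloor$.

If $\tau=0$, then $kb=O(1)$, and the lower bound follows from $d\ge1$. Otherwise, split each head factor into $g$ digits in base $2^b$, absorbing the powers of $2^b$ into the relation factors. This is a $b$-bit model of rank at most $k$ with the same scores. Theorem 5.1 gives $d=\Omega(\tau)=\Omega(kb)$. $\square$

**Proof of Corollary 5.4.** Any scoring function is a $1$-bit model of rank $nm$:
$$K_r(h,t)=\sum_{r',e}\mathbf 1[r=r']\,\mathbf 1[h=e]\,K_{r'}(e,t).$$
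Apply Theorem 5.2. $\square$

## F Details on the Role of the Region

**Proof of Theorem 5.5.** Identify the entities with $1,\dots,n$. We make $(h,t)$ inside exactly when $h<t$, and let each case of (1) handle one side of this order.

*Two symmetric models.* Since $K$ has no zero score, for large $\lambda$ the function
$$K^\pm_r(h,t)=\lambda^{\pm h}K_r(h,t)+\lambda^{\pm t}K_r(t,h)$$
has the sign of $K_r(h,t)$, provided we use $K^-$ for $h<t$ and $K^+$ for $h\ge t$. For a small $\zeta>0$, put $p_l^\pm(e)=\zeta\lambda^{\pm e}u_l(e)$ and $q_l=\zeta v_l$. Then
$$\zeta^2K_r^\pm(h,t)=\sum_l a_l(r)\big(p_l^\pm(h)q_l(t)+q_l(h)p_l^\pm(t)\big).$$

*Product coordinates.* Consider a band of width $1/2$ with form $2/5+\xi$, or a band of width $1$ with form $9/10+\xi$. For $|\xi|<1/10$, its inequality holds. By (1), it contributes
$$\text{constant}+\xi/5+\omega\xi^2,$$
where $\omega=w^{-2}$ inside and $\omega=w^2$ outside. The constant is larger inside than outside.

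For each of the $2k$ pairs $(p,q)=(p_l^\pm,q_l)$, introduce the three coordinates $p+q$, $p$ and $q$. Their head bands are of the first kind, with slopes $\varepsilon\rho,-\varepsilon\rho,-\varepsilon\rho$. Their tail bands are of the second kind, with slopes $\varepsilon\rho',-\varepsilon\rho',-\varepsilon\rho'$.

At first order in $\varepsilon$, the terms coming from $\xi/5$ cancel. What remains is
$$-2\varepsilon\,\Omega\,\big(p(h)q(t)+q(h)p(t)\big),\qquad \Omega=\begin{cases}\rho/4+\rho'/9&\text{inside,}\\4\rho+9\rho'&\text{outside.}\end{cases}$$
These two linear forms in $(\rho,\rho')$ are independent. Choose their values to be $(a_l(r),0)$ for $p_l^-$ and $(0,a_l(r))$ for $p_l^+$.

*The switch.* Add the coordinate $x(e)=\zeta3^e$, with both widths $1/2$ and forms
$$\tfrac12+x(h)-\tfrac12x(t),\qquad \tfrac25+x(t)+\tfrac12x(h).$$
For small $\zeta$, both forms are positive and the second inequality always holds. The first holds exactly when $h<t$. The terms in $x(h)x(t)$ from these two bands cancel.

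At $\varepsilon=0$, the energy is therefore $C_*+U_*(h)+V_*(t)$ in case $*\in\{\rm in,out\}$. The four functions $U_*,V_*$ do not depend on $r$ and tend to zero with $\zeta$.

*Cancelling the entity terms.* Add four coordinates with widths $1/2$ and forms $\tau+x(h)$ and $\pm\tau+x(t)$, one for each sign and each $\tau\in\{2/5,3/8\}$. Consider the map from an entity's four new coordinates to the resulting changes in $(U_{\rm in},U_{\rm out},V_{\rm in},V_{\rm out})$.

Its Jacobian at zero has columns $(G_\tau,\pm G_\tau)$, where $G_\tau=(\tau/2,\,8\tau-3)$. The vectors $G_{2/5}=(1/5,1/5)$ and $G_{3/8}=(3/16,0)$ are independent, so the Jacobian is invertible. For small $\zeta$, the inverse function theorem gives each entity small new coordinates that cancel all four functions exactly.

*Equalizing the constants.* Every band so far has an inside constant at least as large as its outside constant. Add a last coordinate that is identically zero, with centers $0$ and a common width. It contributes $0$ inside and $2\kappa^2$ outside. Choose the width so that the two total constants equal a common value $\theta$.

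We have used $6k+6$ coordinates. For small $\varepsilon$, only the switch excludes any pair. Hence
$$F_r(h,t)=\theta-2\varepsilon\zeta^2K_r^\pm(h,t)+O(\varepsilon^2),$$
with $K^-$ for $h<t$ and $K^+$ otherwise. There are finitely many triples, so any sufficiently small $\varepsilon>0$ proves the theorem. $\square$

**Proof of Proposition 5.6.** With all widths zero, $F=\sum_i\ell_i^2$ in both cases of (1). Its mixed terms are symmetric, so $F(h,t)-F(t,h)=\psi(h)-\psi(t)$ for some function $\psi$. On the entities $\mathbb Z/3\mathbb Z$, this gives
$$\sum_hF(h,h+1)=\sum_hF(h,h-1).$$
The function $K(h,t)=\sin(2\pi(t-h)/3)$ is a one-dimensional ComplEx model. Reproducing its rankings requires $F(h,h+1)<F(h,h-1)$ for all three $h$, which contradicts this equality. $\square$
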